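\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\defeq}{\stackrel{\vartriangle}{=}}
\newcommand{\State}{\mathbb{S}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\cL}{\mathbb{C}}

\newdefinition{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newproof{proof}{Proof}
\newdefinition{remark}[definition]{Remark}
\newdefinition{example}[definition]{Example}

\begin{document}

\begin{frontmatter}
\title{Robustness \& Scott Continuity on Compact Metric Spaces:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monotonic map between the lattices of closed subsets of two metric spaces is
\emph{robust} if fattening its input slightly enlarges its output only slightly.
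Moggi, Farjudian, Duracz and Taha proved that, when both spaces are compact, the
robust maps are exactly the Scott continuous ones. Their proof compares four
topologies on the closed sets.
We give a proof that needs none of these topologies. Each implication is one
application of the same elementary compactness lemma, in the input space for one
direction and in the output space for the other.
We also recover the accompanying results on uniformly discrete spaces and on best
approximations over compact spaces, and determine exactly which pairs of metric
spaces satisfy each implication.
\end{abstract}
\end{frontmatter}

\section*{Introduction}

A reachability analysis takes a set of initial states to a set of reachable states.
The input is known only up to some error, so one wants the analysis to be
\textbf{robust}: a small enough error in the input should add to the output only
states close to those already there.
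Domain Theory offers a different requirement, \textbf{Scott continuity}, which does
not mention distances: the analysis should commute with directed intersections.

The main theorem of Moggi, Farjudian, Duracz and Taha \cite[Thm~5.7]{MFDT17} says
that, for a monotonic map $A$ between the closed subsets of two compact metric spaces,
\begin{center}
$A$ is robust $\iff$ $A$ is Scott continuous.
\end{center}
It adds that every monotonic map is robust when the metrics are discrete, which has
to be understood in the uniform sense (see Remark~\ref{rmk-discrete}).

\subsection*{Contributions}

The main contribution is a proof of this theorem directly from the two definitions
(Thm~\ref{thm-main}). It rests on one standard fact: in a compact metric space,
every fattening of the intersection of a directed family of closed sets contains a
member of the family (Lemma~\ref{lem-enter}).
For a family of inputs, this fact turns robustness into Scott continuity.
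For the family of outputs of a Scott continuous map on the fattenings of an input,
it is the definition of robustness.
The proof, including the lemma, takes about a dozen lines and quotes no earlier result.

A secondary contribution is a converse to each part of the theorem, valid whenever
the output space is non-empty (Prop~\ref{prop-sharp}).

\subsection*{Related Work}

The ingredients used here are known. What is gained is the removal of the
topological steps between them.
\begin{itemize}
\item \cite{MFDT17} is the closest work. Its proof introduces the Scott, Robust,
Upper and Alexandrov topologies on the closed sets (Def~5.2), establishes five
inclusions among them (Lemmas~5.3 and~5.5), and shows in an appendix that robustness
is continuity for the Robust topologies (Thm~5.4). It also relies on the topological
characterization of maps that preserve directed sups.
We keep two ideas from that proof: the chain of fattenings in its Lemma~5.3, and the
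compactness argument in its Lemma~5.5.

\item \cite{Eda95} applies Domain Theory to dynamical systems through the
coincidence of the Scott and Upper topologies on compact subsets.
Lemma~\ref{lem-enter} is the classical argument behind one half of that coincidence.

\item \cite{Mat75} has an older relative of the theorem. For increasing maps on the
closed subsets of a locally compact, second countable Hausdorff space, upper
semicontinuity amounts to preserving intersections of decreasing sequences.

\item \cite{MFT19} continues \cite{MFDT17} and describes the best robust
approximation by the formula used in Sec~\ref{sec-approx}, for which we claim no
novelty.

\item \cite{FM23,BF26} treat non-compact spaces by relating them to compact ones.
The recent account in \cite[Sec~2.2]{BF26} still derives the compact case from the
coincidence of the Robust and Scott topologies. This route is the simplest earlier
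proof known to us.
\end{itemize}
The statements attributed to \cite{Mat75} and \cite{MFT19} are recalled from memory,
and no proof below depends on them.

\subsection*{Summary}

\begin{itemize}
\item Sec~\ref{sec-prelim} fixes the definitions.
\item Sec~\ref{sec-robust} contains the whole proof of the main theorem.
\item Sec~\ref{sec-approx} deduces that, over compact spaces, the best robust and the
best Scott continuous approximations exist and agree.
\item Sec~\ref{sec-examples} shows by examples that the hypotheses are needed.
\end{itemize}

\section{Mathematical preliminaries}\label{sec-prelim}

The definitions are those of \cite{MFDT17}. The symbols $\State$, $\State_1$ and
$\State_2$ stand for metric spaces, and $d$ for their distances.
\begin{itemize}
\item $\cL(\State)$ is the complete lattice of closed subsets of $\State$, including
$\emptyset$. It is ordered by reverse inclusion, so its sups are intersections.
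\item A family $D\subseteq\cL(\State)$ is \textbf{directed} if it is non-empty and
the intersection of any two members contains a member.
\item For $C\in\cL(\State)$ and $\delta>0$, the \textbf{fattening} $C_\delta$ is the
closure of the open set
$B(C,\delta)\defeq\{y\mid d(x,y)<\delta\text{ for some }x\in C\}$.
In particular, $\emptyset_\delta=\emptyset$.
\item $\State$ is \textbf{uniformly discrete} if there is $r>0$ such that
$d(x,y)\geq r$ for all $x\neq y$.
\end{itemize}
The fattenings of a closed set $C$ grow with $\delta$, so they form a directed
family. Moreover,
\begin{equation}\label{eq-fat}
\bigcap_{\delta>0}C_\delta=C,
\end{equation}
because a point outside $C$ is the center of a ball, of radius $r$ say, that misses
$C$, and then it lies outside $C_{r/2}$.

\begin{definition}
An \textbf{analysis} is a map $A\colon\cL(\State_1)\to\cL(\State_2)$ such that
$C\subseteq C'$ implies $A(C)\subseteq A(C')$. It is
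\begin{itemize}
\item \textbf{robust} if, for all $C\in\cL(\State_1)$ and $\epsilon>0$, there is
$\delta>0$ with $A(C_\delta)\subseteq A(C)_\epsilon$;
\item \textbf{Scott continuous} if $A(\bigcap D)=\bigcap A(D)$ for every directed
$D\subseteq\cL(\State_1)$, where $A(D)\defeq\{A(K)\mid K\in D\}$.
\end{itemize}
\end{definition}

\section{Robustness}\label{sec-robust}

\begin{lemma}\label{lem-enter}
Let $\State$ be compact, let $D\subseteq\cL(\State)$ be directed with intersection
$C$, and let $\delta>0$. Then $K\subseteq C_\delta$ for some $K\in D$.
\end{lemma}
\begin{proof}
The open sets $B(C,\delta)\cup(\State\setminus K)$, for $K\in D$, cover $\State$.
By compactness finitely many of them suffice, and by directedness a single one does.
Its $K$ lies in $B(C,\delta)\subseteq C_\delta$.\qed
\end{proof}

\begin{theorem}\label{thm-main}
Let $A\colon\cL(\State_1)\to\cL(\State_2)$ be an analysis.
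\begin{enumerate}
\item If $\State_1$ is compact and $A$ is robust, then $A$ is Scott continuous.
\item If $\State_2$ is compact and $A$ is Scott continuous, then $A$ is robust.
\item If $\State_1$ is uniformly discrete, then $A$ is robust.
\end{enumerate}
In particular, when both spaces are compact, $A$ is robust if and only if it is Scott
continuous.
\end{theorem}
\begin{proof}\
\begin{enumerate}
\item Let $D$ be directed with intersection $C$. Given $\epsilon>0$, take $\delta$
from the definition of robustness, and then $K\in D$ from Lemma~\ref{lem-enter}.
Since $A$ is monotonic,
\[
A(C)\subseteq\bigcap A(D)\subseteq A(K)\subseteq A(C_\delta)\subseteq A(C)_\epsilon .
\]
As $\epsilon$ is arbitrary, \eqref{eq-fat} gives $\bigcap A(D)=A(C)$.

\item Let $C\in\cL(\State_1)$ and $\epsilon>0$. By \eqref{eq-fat} and Scott
continuity, the directed family $\{A(C_\delta)\mid\delta>0\}$ has intersection
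$A(C)$. By Lemma~\ref{lem-enter}, one of its members lies in $A(C)_\epsilon$.

\item If distinct points are at distance at least $r>0$, then $C_r=C$ for every $C$,
so $\delta=r$ always works.\qed
\end{enumerate}
\end{proof}
This proves \cite[Thm~5.7]{MFDT17}. That statement imposes each hypothesis on both
spaces, although the one-sided forms above can also be extracted from its proof.

\begin{remark}
In part~2 it is enough to let $\delta$ range over the numbers $2^{-n}$, so $A$ only
has to preserve intersections of decreasing sequences. By part~1, when both spaces
are compact this weaker property is also equivalent to Scott continuity.
No countable base for the lattice $\cL(\State_1)$ is needed to see this.
\end{remark}

\section{Best Approximations}\label{sec-approx}

In \cite{MFDT17} the theorem serves to replace an analysis by its best robust
approximation, which is computed with the theory of continuous lattices.
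Lemma~\ref{lem-enter} suffices for this step too.

\begin{definition}
An analysis $A'$ is an \textbf{approximation} of $A$ if $A(C)\subseteq A'(C)$ for all
$C$. It is the \textbf{best} in a class of approximations if it belongs to the class
and is contained pointwise in every member of the class.
\end{definition}

\begin{corollary}\label{cor-best}
For an analysis $A\colon\cL(\State_1)\to\cL(\State_2)$, let
\[
A^+(C)\defeq\bigcap_{\delta>0}A(C_\delta).
\]
If $\State_2$ is compact, then $A^+$ is the best robust approximation of $A$.
If both spaces are compact, it is also the best Scott continuous approximation of $A$.
\end{corollary}
\begin{proof}
The map $A^+$ is monotonic and approximates $A$, because $A$ is monotonic.
\begin{itemize}
\item $A^+$ is robust. Given $C$ and $\epsilon>0$, Lemma~\ref{lem-enter} in
$\State_2$ gives $\delta>0$ with $A(C_{3\delta})\subseteq A^+(C)_\epsilon$.
Every point of $(C_\delta)_\delta$ is at distance at most $2\delta$ from $C$, so
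\[
A^+(C_\delta)\subseteq A((C_\delta)_\delta)\subseteq A(C_{3\delta})
\subseteq A^+(C)_\epsilon .
\]
\item Let $A'$ be a robust approximation of $A$. For each $C$ and $\epsilon>0$ there
is $\delta>0$ with
$A^+(C)\subseteq A(C_\delta)\subseteq A'(C_\delta)\subseteq A'(C)_\epsilon$.
Hence $A^+(C)\subseteq A'(C)$, by \eqref{eq-fat}.
\end{itemize}
When both spaces are compact, the two classes of approximations are equal by
Thm~\ref{thm-main}.\qed
\end{proof}

\begin{remark}
This covers the application to hybrid systems in \cite{MFDT17}. Fix compact flow and
jump relations $F_0$ and $G_0$, whose support $S_0$ is then compact. Safe
reachability is a monotonic map that takes closed subsets of $F_0$, $G_0$ and $S_0$
to a closed subset of $S_0$. Such a triple is a closed subset of the disjoint union
of the three sets, which is compact and metrizable. So Thm~\ref{thm-main} and
Cor~\ref{cor-best} apply, for any compatible metric on the union.
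\end{remark}

\section{Examples}\label{sec-examples}

Throughout this section $\State_2$ is non-empty. Three examples account for all the
pairs of spaces on which a conclusion of Thm~\ref{thm-main} fails.

\begin{example}[Emptiness test]\label{ex-empty}
Let $A(\emptyset)=\emptyset$, and $A(K)=\State_2$ for $K\neq\emptyset$.
This analysis is robust, since $\emptyset_\delta=\emptyset$.
Suppose that $\State_1$ has an open cover with no finite subcover. The complements of
the finite unions of its members form a directed family $D$ of non-empty closed sets
with empty intersection. Then $A(\bigcap D)=\emptyset$ and $\bigcap A(D)=\State_2$,
so $A$ is not Scott continuous.
\end{example}

\begin{example}[Inclusion test]\label{ex-incl}
Suppose that $\State_1$ is not uniformly discrete. Then some closed set $C$ has
$C_\delta\neq C$ for all $\delta>0$:
\begin{itemize}
\item If a point $p$ is not isolated, take $C=\{p\}$.
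\item If all points are isolated, then all subsets are closed. Choose disjoint pairs
$\{a_n,b_n\}$ with $0<d(a_n,b_n)<2^{-n}$. This can be done recursively: the finitely
many points already chosen are isolated, so every sufficiently close pair of distinct
points avoids them. Take $C=\{a_n\mid n\in\Nat\}$.
\end{itemize}
Let $A(K)=\emptyset$ if $K\subseteq C$, and $A(K)=\State_2$ otherwise.
Then $A(C)_\epsilon=\emptyset$ and $A(C_\delta)=\State_2$ for all
$\epsilon,\delta>0$, so this analysis is not robust.
\end{example}

\begin{example}[Escape]\label{ex-escape}
Suppose that $\State_1$ is not uniformly discrete and $\State_2$ is not compact.
Take $C$ from Example~\ref{ex-incl}, and points $x_n\in C_{2^{-n}}\setminus C$.
Take also a sequence of distinct points $y_n\in\State_2$ with no convergent
subsequence. Every set of such points is closed, so
\[
A(K)\defeq\{y_n\mid x_n\in K\}
\]
defines an analysis. It is Scott continuous, because $y_n\in A(K)$ exactly when
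$x_n\in K$. It is not robust, because $A(C)=\emptyset$, while $y_n\in A(C_\delta)$
whenever $2^{-n}\leq\delta$.
\end{example}

\begin{proposition}\label{prop-sharp}
Let $\State_2$ be non-empty. For analyses from $\cL(\State_1)$ to $\cL(\State_2)$:
\begin{enumerate}
\item All robust ones are Scott continuous $\iff$ $\State_1$ is compact.
\item All Scott continuous ones are robust $\iff$ $\State_2$ is compact or $\State_1$
is uniformly discrete.
\item All of them are robust $\iff$ $\State_1$ is uniformly discrete.
\end{enumerate}
\end{proposition}
\begin{proof}
Thm~\ref{thm-main} gives the implications from right to left. Their converses follow
from Examples~\ref{ex-empty}, \ref{ex-escape} and~\ref{ex-incl}, respectively.\qed
\end{proof}

\begin{remark}\label{rmk-discrete}
In \cite[Lemma~5.5]{MFDT17} the term ``discrete metric space'' is illustrated by the
metric with values $0$ and $1$, and the proof uses $B(C,1)=C$ for all $C$.
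Thm~\ref{thm-main}(3) covers every space with this property.
The term cannot be weakened to mean that all points are isolated: the subspace
$\{2^{-n}\mid n\in\Nat\}$ of the real line has only isolated points, and by
Prop~\ref{prop-sharp}(3) it carries an analysis that is not robust.
\end{remark}

\section*{Conclusions}

Over compact metric spaces, robustness and Scott continuity agree because every
fattening of a directed intersection contains a member of the family.
Compactness is used once in the input space and once in the output space, and
Prop~\ref{prop-sharp} shows that neither hypothesis can simply be dropped.
The Robust topology remains a useful tool for non-compact spaces \cite{BF26}, but
the compact case and its consequence for best approximations can be proved without it.

\end{document}
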